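\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bO}{\overline{\mathcal{O}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spr}{\operatorname{spr}}
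\newcommand{\dt}{\Delta t}
\newcommand{\one}{\mathbf{1}}

\title{Mirror Reflection at Corners for Hamilton--Jacobi--Bellman Equations with Oblique Robin Conditions:\\ Sharp Termination Thresholds and Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirroring an exterior branch improves the accuracy of an expectation scheme at an oblique boundary and keeps its weights nonnegative. At a corner the mirror image may lie outside another face, and the reflection has to be repeated. We find sharp conditions for this process to end. Let $I-Q$ be the reflection matrix and let $Q^+$ be the entrywise positive part of $Q$. In the $N$-dimensional orthant, reflection in one face at a time always terminates if the spectral radius of $Q^+$ is below $q_N=\frac N2(N-1)^{1/N-1}$. This constant is optimal. It is less than one for $N\ge3$, so the procedure can diverge for Harrison--Reiman matrices. Reflection about the Skorokhod projection, in contrast, ends after a bounded number of steps whenever the spectral radius is below one, also near curved faces. This threshold is optimal as well.

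Under the latter condition we obtain an explicit positivity-preserving scheme for possibly degenerate Hamilton--Jacobi--Bellman equations with controlled oblique Robin conditions on domains with corners. As $\dt+h^2/\dt\to0$, it converges to the viscosity solution whenever a comparison principle holds. For a $C^4$ solution and $C^{1,1}$ boundary data its error is $O(\dt+h^2/\dt)$. The earlier bound was $O(\dt^{1/2}+h^2/\dt)$, for $C^3$ solutions on smooth domains. We also treat the singular solutions of stationary, linear, uniformly elliptic problems with arbitrary smooth data on convex polygons. With $\dt=h$, the error away from the vertices is $O(h^s)$ for every $s\le1$ with $s<\pi/(2\omega_*)$, where $\omega_*<\pi$ is the largest angle in the metric of the diffusion. Shorter steps near the vertices give $s=1$ on every convex polygon.
\end{abstract}

\noindent\textbf{Keywords.} Hamilton--Jacobi--Bellman equation; oblique Robin condition; domain with corners; mirror reflection; Skorokhod problem; positivity preservation; error estimate.

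\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 65M15, 65N15, 65C30, 49L25.

\section{Introduction}

A scheme that discretizes a conditional expectation has nonnegative weights however anisotropic or degenerate the diffusion is. For Hamilton--Jacobi--Bellman (HJB) equations this gives the monotonicity required by the convergence theory of Barles and Souganidis~\cite{BS}. Near an oblique boundary, the accuracy depends on the rule that returns an exterior branch to the domain. Projection onto the boundary limits the weak order in time to $1/2$~\cite{CPS}. For uncontrolled diffusions in smooth domains, order one is known for mirror reflection~\cite{BGT} and for related rules~\cite{Gobet,LST}.

For HJB equations with controlled oblique reflection, Calzola, Carlini, Dupuis, and Silva~\cite{CCDS} proved convergence of a semi-Lagrangian scheme on $C^3$ domains. Xu and Yue~\cite{XY} included a Robin term by combining mirror reflection with a midpoint rule in the boundary local time. On $C^3$ domains they proved convergence and, for classical solutions, the bound $O(\dt^{1/2}+h^2/\dt)$. Their computations with $\dt\asymp h$ on a disk show an order close to one. Both papers also compute on a nonsmooth domain and leave its analysis open. Companion works~\cite{XRY,XY2} study other boundary conditions.

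Corners are a basic setting for oblique reflection, since heavy-traffic limits of queueing networks live in orthants and polyhedra~\cite{HR,DI93}. The usual time discretizations on such domains rely on projection~\cite{KD,LR}. We know of no earlier time order above $1/2$ for a uniform-step scheme at a general oblique corner.

The first obstacle is geometric: reflection in one face can violate another. On a rectangle with normal directions, the case mentioned in~\cite[Remark~3.3]{XY}, the faces do not interact. For normal reflection in general, Motzkin and Schoenberg~\cite{MS} proved finite termination, both for reflection in violated faces and for reflection about the nearest point of a convex body. Their argument uses the fact that no step increases the distance to any point of the set. Oblique mirrors need not have a common metric of this kind. When twice the reflection matrix is a Cartan matrix, reflection in one face at a time is the numbers game of Mozes~\cite{Mozes}, but a general reflection matrix has no such algebraic structure.

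This paper gives sharp termination conditions for oblique mirrors and derives error bounds from them. Write the reflection matrix at a corner as $I-Q$ and denote the spectral radius by $\spr$. There are four main results.
\begin{enumerate}[label=(\roman*)]
\item \textbf{A sharp threshold for face-by-face reflection.} In the orthant of $\R^N$, this procedure terminates for every starting point and every order of the faces if $\spr Q^+<q_N=\frac N2(N-1)^{1/N-1}$. It can run forever as soon as $\spr Q^+=q_N$ (Theorem~\ref{thm:face}). Here $q_2=1$, $q_3\approx0.945$, and $q_N\to1/2$.

\item \textbf{A mirror rule for all Harrison--Reiman corners.} Reflection about the Skorokhod projection is the oblique form of the second procedure in~\cite{MS}. If $\spr Q^+<1$, its successive overshoots contract and it ends after a bounded number of steps. Curved faces and controlled directions are allowed, and the constant one is optimal (Theorem~\ref{thm:mirror} and Proposition~\ref{prop:sharp}). In the plane the condition is exactly the semimartingale condition of Williams~\cite{Williams}.

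\item \textbf{First order in time for classical solutions.} The resulting scheme keeps the $2^m$ equally probable branches of~\cite{XY}. For $C^4$ solutions and $C^{1,1}$ boundary data its error is $O(\dt+h^2/\dt)$, in every dimension and without ellipticity (Theorem~\ref{thm:rate}). The bound extends to a separated Dirichlet part of the boundary, and it holds for the original scheme of~\cite{XY} on smooth domains. For viscosity solutions we prove convergence under the hypothesis of comparison (Theorem~\ref{thm:visc}).

\item \textbf{The order in the presence of corner singularities.} For stationary linear uniformly elliptic problems on convex polygons, only the data are assumed smooth. With $\dt=h$ we obtain every order $s\le1$ with $s<\pi/(2\omega_*)$, in a maximum norm weighted at the vertices. This range does not depend on the reflection angles and always extends beyond $1/2$. Neumann problems show that $\pi/(2\omega_*)$ cannot be increased when $\omega_*>\pi/2$. A node-dependent step gives order one without mesh refinement (Theorem~\ref{thm:polygon}).
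\end{enumerate}

Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:scheme} studies the two reflection rules and defines the scheme, whose properties are proved in Section~\ref{sec:properties}. Section~\ref{sec:convergence} treats convergence, Section~\ref{sec:polygon} treats polygons, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting}

Given functions $d_1,\dots,d_{N_F}$ on $\R^N$, put
\[
\cO=\bigcap_j\{d_j>0\},\qquad F_j=\bO\cap\{d_j=0\},\qquad n_j=-Dd_j,\qquad J(x)=\{j:x\in F_j\}.
\]
Let $A,B_1,\dots,B_{N_F}$ be nonempty compact control sets and let $B=\prod_jB_j$. For $a\in A$ and $b\in B$ define
\begin{align*}
\cH^a[\phi]&=-\partial_t\phi-\tfrac12\Tr(\sigma\sigma^\top D^2\phi)-\mu\cdot D\phi+r\phi-f,\\
\cL_j^b[\phi]&=\gamma_j\cdot D\phi+k_j\phi-g_j .
\end{align*}
The $N\times m$ matrix $\sigma$ and the coefficients $\mu,r,f$ depend on $(t,x,a)$. The direction $\gamma_j$ depends on $(x,b_j)$, and $k_j,g_j$ depend on $(t,x,b_j)$. The problem is
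\begin{equation}\label{eq:HJB}
\begin{cases}
\sup_{a\in A}\cH^a[u]=0&\text{in }[0,T)\times\cO,\\
\sup_{b\in B}\cL_j^b[u]=0&\text{on }[0,T)\times F_j,\quad 1\le j\le N_F,\\
u(T,\cdot)=\Psi&\text{on }\bO .
\end{cases}
\end{equation}
At $z\in\partial\cO$ the reflection matrix is
\[
R(z,b)=\bigl(n_i(z)\cdot\gamma_j(z,b_j)\bigr)_{i,j\in J(z)}=I-Q(z,b).
\]
The matrix $Q^+$ has entries $\max\{Q_{ij},0\}$. It measures how far a push away from face $j$ moves a point towards face $i$.

\subsection{Basic assumptions}

The following hypotheses are in force, except in the statements about constant matrices on the orthant.
\begin{enumerate}[label=\arabic*.,ref=\arabic*]
\item\label{A1} The set $\cO$ is nonempty and bounded, and $\bO=\bigcap_j\{d_j\ge0\}$. Each $d_j$ is $C^3$, $|n_j|=1$ on $F_j$, and $F_j$ is the closure of its relative interior in $\{d_j=0\}$.
\item\label{A2} All coefficients and data are defined for $x\in\R^N$, bounded, and continuous. Moreover $r\ge0$ and $k_j\ge0$ for $x\in\bO$.
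\item\label{A3} $n_j\cdot\gamma_j=1$ on $F_j\times B_j$.
\item\label{A4} $\spr Q^+(z,b)<1$ for all $(z,b)\in\partial\cO\times B$.
\end{enumerate}
Assumption~\ref{A3} is obliqueness, after division of the boundary operator by $n_j\cdot\gamma_j$. It makes the diagonal of $Q$ vanish, so Assumption~\ref{A4} is automatic where only one face is active. Assumption~\ref{A4} includes the Harrison--Reiman condition $Q\ge0$, $\spr Q<1$~\cite{HR}, and its generalization $\spr|Q|<1$~\cite{DI93}. The active normals need not be linearly independent.

\subsection{Viscosity solutions and comparison}

\begin{definition}
A bounded upper semicontinuous function $u$ on $[0,T]\times\bO$ is a \emph{subsolution} if, whenever $\phi$ is smooth and $u-\phi$ has a local maximum equal to zero at $(t,x)$, at least one of the numbers
\begin{equation}\label{eq:visc}
\sup_a\cH^a[\phi](t,x),\qquad \sup_b\cL_j^b[\phi](t,x)\quad(j\in J(x)),\qquad u(T,x)-\Psi(x)\quad(\text{if }t=T)
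\end{equation}
is nonpositive. A \emph{supersolution} is lower semicontinuous and is defined with local minima and nonnegative numbers. We say that \emph{comparison holds} if every subsolution lies below every supersolution.
\end{definition}

Comparison principles at corners go back to Dupuis and Ishii~\cite{DI91}, who considered stationary equations with uncontrolled directions. We do not prove a new one. Comparison is used only in the last assertion of Theorem~\ref{thm:visc}.

\subsection{Oblique projection near a corner}

Fix $(z,b^0)\in\partial\cO\times B$. Put $J=J(z)$, $v=(I-Q^+(z,b^0))^{-1}\one\ge\one$, and
\[
\|y\|=\max_{j\in J}|y_j|/v_j .
\]
Since $Q^+v=v-\one$, continuity and the mean value theorem provide $q\in(0,1)$, a closed ball $U=\overline B(z,4\varrho)$, and a neighbourhood $\mathcal B$ of $b^0$ with two properties. First, $d_j>0$ on $U$ for $j\notin J$. Second, if $b\in\mathcal B$, if $x,x',\pi_l\in U$, and if the vectors $y_l\in\R_+^J$ have a finite sum $Y$, then
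\begin{equation}\label{eq:push}
x'=x-\sum_l\sum_{j\in J}y_{l,j}\gamma_j(\pi_l,b_j)
\quad\Longrightarrow\quad
d_i(x')-d_i(x)\ge Y_i-qv_i\|Y\|\quad(i\in J).
\end{equation}
We call these data a \emph{chart}. Fix finitely many charts for which the sets $B(z,\varrho)\times\mathcal B$ cover $\partial\cO\times B$, and let $\varrho_0$ be the smallest of their radii $\varrho$.

A \emph{Skorokhod projection} of $x$ for the control $b$ is a pair $(\pi,y)$ such that
\begin{equation}\label{eq:proj}
x=\pi+\sum_jy_j\gamma_j(\pi,b_j),\qquad \pi\in\bO,\qquad y_j\ge0,\qquad y_jd_j(\pi)=0,
\end{equation}
and $|x-\pi|\le\varrho_0$. For flat faces and constant directions, \eqref{eq:proj} is a linear complementarity problem. Its solution need not be unique, and any choice is allowed below.

\begin{lemma}[Existence and size of the projection]\label{lem:proj}
In a chart, let $b\in\mathcal B$ and $|x-z|\le3\varrho$. If $\dist(x,\bO)$ is sufficiently small, then $x$ has a Skorokhod projection. Every such projection satisfies $\pi\in U$ and $\|y\|\le C\dist(x,\bO)$.
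\end{lemma}

\begin{proof}
Put $e=\max_{i\in J}\max\{-d_i(x),0\}/v_i\le C\dist(x,\bO)$. On $U\times\{y\in\R_+^J:\|y\|\le e/(1-q)\}$ define
\[
\pi'=x-\sum_jy_j\gamma_j(\pi,b_j),\qquad y_i'=\max\{y_i-d_i(\pi'),0\}.
\]
For small $e$ we have $|\pi'-x|\le\varrho_0$, so $\pi'\in U$. By~\eqref{eq:push}, $\|y'\|\le e+q\|y\|\le e/(1-q)$. Brouwer's theorem gives a fixed point, and a fixed point satisfies~\eqref{eq:proj}.

Any projection has $\pi\in U$, so $y$ is supported in $J$. If $y\ne0$, choose $i$ with $y_i=v_i\|y\|$. Then $d_i(\pi)=0$, and~\eqref{eq:push} gives $(1-q)\|y\|\le e$.
\end{proof}

\begin{lemma}[Boundary barrier]\label{lem:chi}
There is a nonnegative $\chi\in C_b^\infty(\R^N)$ with $\gamma_j\cdot D\chi\ge1$ on $F_j\times B_j$ for every $j$.
\end{lemma}

\begin{proof}
Fix $z\in\partial\cO$ and put $w(b)^\top=\one^\top(I-Q^+(z,b))^{-1}$. Let $b^*$ maximize the sum of the entries of $w(b)$, and put $w=w(b^*)$. We claim that
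\begin{equation}\label{eq:left}
w^\top R(z,b)\ge w^\top(I-Q^+(z,b))\ge\one^\top\qquad(b\in B).
\end{equation}
Column $j$ depends only on $b_j$. If the second inequality failed in column $j$, replace $b_j^*$ by $b_j$ to obtain a control $b'$. Then $w^\top(I-Q^+(z,b'))\le\one^\top$, strictly in column $j$. Multiplication by the nonnegative inverse gives $w\le w(b')$ and $w\ne w(b')$, contrary to maximality.

Let $\Sigma_k=\{z\in\partial\cO:|J(z)|\ge k\}$. By downward induction we construct $\chi_k\in C^1$ such that $\gamma_j\cdot D\chi_k>0$ at every $z\in\Sigma_k$, for all $j\in J(z)$ and all controls. Start with $\chi_{N_F+1}=0$. The property of $\chi_{k+1}$ persists on an open neighbourhood $V$ of $\Sigma_{k+1}$ in $\partial\cO$. Cover the compact set $\Sigma_k\setminus V$ by finitely many balls centred at points $z_\nu$ of this set. Take them so small that only the faces in $J(z_\nu)$ meet the $\nu$th ball, and that the vector $w_\nu$ from~\eqref{eq:left} satisfies $\sum_iw_{\nu,i}\,n_i\cdot\gamma_j>0$ there for $j\in J(z_\nu)$. With smooth $\zeta_\nu\ge0$ supported in these balls and $\sum\zeta_\nu>0$ on $\Sigma_k\setminus V$, put
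\[
\varphi=-\sum_\nu\zeta_\nu\sum_{i\in J(z_\nu)}w_{\nu,i}d_i .
\]
At a point of $\Sigma_k$ in the $\nu$th ball, all the $d_i$ with $i\in J(z_\nu)$ vanish, so $D\zeta_\nu$ does not contribute to $D\varphi$. Hence $\gamma_j\cdot D\varphi\ge0$ on $\Sigma_k$ for active $j$, strictly outside $V$. Take $\chi_k=\chi_{k+1}+C\varphi$ with $C$ large. Finally, cut off and mollify $\chi_1$, multiply it by a constant, and add a constant.
\end{proof}

\section{Mirror reflection and construction of the scheme}\label{sec:scheme}

\subsection{Reflection in one face at a time}

Consider the orthant $\R_+^N$, $N\ge2$, and a constant matrix $R=I-Q$, where $Q$ has zero diagonal. The inward direction on $\{x_i=0\}$ is $Re_i$. A \emph{face-by-face step} selects an index with $x_i<0$ and replaces $x$ by $x+2|x_i|Re_i$. Define
\begin{equation}\label{eq:qN}
q_N=\tfrac12\min_{\tau>0}\bigl(\tau+\tau^{1-N}\bigr)=\tfrac N2(N-1)^{1/N-1}.
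\end{equation}
The minimum is attained at $\tau=(N-1)^{1/N}$. Thus $q_2=1$, and $q_N<1$ for $N\ge3$.

The next lemma combines two classical devices: the summation over records used for searching on $N$ rays~\cite{BCR}, and the ratio argument for delay difference inequalities~\cite{GL}.

\begin{lemma}[Bounded growth]\label{lem:records}
Let $0<q<q_N$. There is $C=C(N,q)$ with the following property. Let $Y^0\le Y^1\le\cdots$ be a finite sequence in $\R_+^N$ in which each step changes one coordinate $i$, subject to
\begin{equation}\label{eq:record}
Y_i^l+Y_i^{l+1}\le2q\,|Y^l|_\infty .
\end{equation}
Then $|Y^l|_\infty\le C|Y^0|_\infty$ for all $l$.
\end{lemma}

\begin{proof}
We may assume $Y^0\neq0$. Let $M_0<M_1<\cdots$ be the distinct values of $|Y^l|_\infty$. Let $i_k$ be a coordinate that first attains $M_k$ and, for $k\ge1$, let $a_k$ be its value just before. Then $M_k+a_k\le2qM_{k-1}$. In particular $M_k\le2M_{k-1}$, so it suffices to bound the number of records.

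Put $S_n=M_0+\dots+M_n$. For all but at most $N$ indices $k'\in\{0,\dots,n\}$ there is a next index $k\le n$ with $i_k=i_{k'}$, and then $a_k\ge M_{k'}$. Different $k'$ give different $k$. Hence $a_1+\dots+a_n\ge S_{n-N}$ for $n\ge N$. Summation and $M_0\le S_{n-1}/n$ yield
\[
S_n+S_{n-N}\le(2q+1/n)S_{n-1}.
\]
Let $\epsilon=q_N-q$ and $\tau_n=S_n/S_{n-1}>1$. For $n\ge n_1:=\max\{N,\lceil1/\epsilon\rceil\}$,
\[
\tau_n\le2q_N-\epsilon-(\tau_{n-1}\cdots\tau_{n-N+1})^{-1}.
\]
Thus $\tau_n\le2$ for $n\ge n_1$. If $\tau_n\le\tau$ for all $n\ge n'\ge n_1$, then~\eqref{eq:qN} gives $\tau_n\le2q_N-\epsilon-\tau^{1-N}\le\tau-\epsilon$ for all $n\ge n'+N$. Since $\tau_n>1$, there are at most $n_1+N\lceil1/\epsilon\rceil$ records.
\end{proof}

\begin{theorem}[Threshold for face-by-face reflection]\label{thm:face}
\leavevmode
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\spr Q^+<q_N$, then every sequence of face-by-face steps is finite.
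\item For every $q\ge q_N$ there are $Q\ge0$ with $\spr Q=q$ and a point from which no sequence of steps reaches $\R_+^N$. For $N\ge3$ its iterates grow geometrically.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: The total push is finite.}
Choose $q$ with $\spr Q^+<q<q_N$. After conjugation by the diagonal matrix with entries $(qI-Q^+)^{-1}\one$, the row sums of $Q^+$ are at most $q$. Suppose that $x^0,x^1,\dots$ is an infinite sequence of steps. Write $x^l=x^0+2RY^l$, where $Y^0=0$ and a step in face $i$ adds $|x_i^l|$ to $Y_i^l$. Since $x_i^l+x_i^{l+1}=0$,
\[
Y_i^l+Y_i^{l+1}=2(QY^l)_i-x_i^0\le2q|Y^l|_\infty+|x^0|_\infty .
\]
If $|Y^l|_\infty\to\infty$, then~\eqref{eq:record} eventually holds with a constant between $q$ and $q_N$, which contradicts Lemma~\ref{lem:records}. Hence $Y^l$ and $x^l$ have finite limits $Y^\infty$ and $x^\infty$.

\medskip\noindent\textbf{Step 2: Time reversal.}
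After discarding finitely many steps, every face that is used is used infinitely often. For such a face, $x_i^\infty=0$. The vectors $Z^l=Y^\infty-Y^l$ are nonnegative and nonzero, and $x^l=x^\infty-2RZ^l$. A step in face $i$ therefore satisfies
\[
Z_i^{l+1}+Z_i^l=2(QZ^{l+1})_i\le2q|Z^{l+1}|_\infty .
\]
Lemma~\ref{lem:records}, applied to $Z^n\le Z^{n-1}\le\dots\le Z^l$, gives $|Z^l|_\infty\le C|Z^n|_\infty$. Letting $n\to\infty$ gives $Z^l=0$, a contradiction. This proves~(i).

\medskip\noindent\textbf{Step 3: An infinite orbit.}
Let $\mathsf C$ be the cyclic shift $\mathsf Ce_i=e_{i+1}$ and put $Q=q\mathsf C$. Choose $\tau\ge(N-1)^{1/N}$ with $\tau+\tau^{1-N}=2q$, and let
\[
x=(-1,\tau^{1-N},\tau^{2-N},\dots,\tau^{-1}).
\]
Only the first face is violated. The step changes the first two coordinates to $1$ and $-\tau$, so it maps $x$ to $\tau\mathsf Cx$. By cyclic symmetry and homogeneity, the only possible orbit is $\tau^l\mathsf C^lx$. For $N\ge3$ we have $\tau>1$.
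\end{proof}

For $N\ge3$ and $q_N\le q<1$, the matrix in~(ii) belongs to the Harrison--Reiman class. The reflected Brownian motion is then well defined~\cite{HR}, but the face-by-face rule is not.

\subsection{The corner mirror}

We return to the domain $\cO$. Fix $b\in B$ and a point $x_0$ close to $\bO$. As long as $x_l\notin\bO$, choose a Skorokhod projection $(\pi_l,y_l)$ of $x_l$ and put
\begin{equation}\label{eq:mirror}
x_{l+1}=2\pi_l-x_l=\pi_l-\sum_jy_{l,j}\gamma_j(\pi_l,b_j).
\end{equation}
We call this iteration the \emph{corner mirror}. Its centres of reflection lie in $\bO$, whereas the centre of a face-by-face step may lie on the prolongation of a face. The next proof rests on this difference.

\begin{theorem}[Termination of the corner mirror]\label{thm:mirror}
Under Assumptions~\ref{A1}--\ref{A4} there are constants $c,C>0$ such that the following holds for every $b\in B$ and every choice of projections. If $\dist(x_0,\bO)\le c$, then the corner mirror is well defined, it reaches $\bO$ after $l_*\le C$ steps, and
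\begin{equation}\label{eq:total}
\sum_{l<l_*}\sum_jy_{l,j}\le C\dist(x_0,\bO).
\end{equation}
\end{theorem}

\begin{proof}
Let $x_0\notin\bO$. For small $c$ there is a chart with $|x_0-z|\le2\varrho$ and $b\in\mathcal B$.

\medskip\noindent\textbf{Step 1: Contraction.}
Suppose that two successive projections are defined and lie in $U$. Then
\[
\pi_{l+1}=\pi_l-\sum_jy_{l,j}\gamma_j(\pi_l,b_j)-\sum_jy_{l+1,j}\gamma_j(\pi_{l+1},b_j),
\]
so~\eqref{eq:push} applies with $Y=y_l+y_{l+1}\neq0$. If $y_{l+1,i}>0$, then $d_i(\pi_{l+1})=0\le d_i(\pi_l)$, and hence
\begin{equation}\label{eq:key}
Y_i\le qv_i\|Y\| .
\end{equation}
The norm $\|Y\|$ is therefore attained at an index where $y_{l+1}$ vanishes. Thus $\|Y\|\le\|y_l\|$, and~\eqref{eq:key} gives
\begin{equation}\label{eq:contract}
\|y_{l+1}\|\le q\|y_l\| .
\end{equation}
By induction, Lemma~\ref{lem:proj} and~\eqref{eq:contract} keep all iterates within $C\dist(x_0,\bO)$ of $x_0$. For small $c$ they stay in $B(z,3\varrho)$ and their projections exist. Summing~\eqref{eq:contract} proves~\eqref{eq:total}.

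\medskip\noindent\textbf{Step 2: The faces drop out one by one.}
If the iteration stops, continue it with $y_l=0$ and $\pi_l=x_l$. Let $x_\infty=\lim x_l$. Inequality~\eqref{eq:push} applies from $\pi_l$ to $x_\infty$, with total push $Z_l=y_l+2\sum_{n>l}y_n$. Suppose $y_l\ne0$ and choose $i$ with $Z_{l,i}=v_i\|Z_l\|$. Then face $i$ is used at some step $n\ge l$, and
\[
d_i(x_\infty)\ge d_i(\pi_l)+(1-q)v_i\|Z_l\|\ge(1-q)\|y_l\|.
\]
On the other hand, at every step $n\ge l$ that uses face $i$,
\[
d_i(x_\infty)=d_i(x_\infty)-d_i(\pi_n)\le C\|Z_n\|\le Cq^{n-l}\|y_l\|.
\]
Hence $n-l<K$ for an integer $K$ that depends only on the chart. The set of faces still to be used thus loses an element every $K$ steps, and $l_*\le KN_F$.
\end{proof}

\begin{proposition}[Optimality of Assumption~\ref{A4}]\label{prop:sharp}
For every $\lambda>1$ there is a constant reflection matrix on $\R_+^3$ with $\spr Q^+=\lambda$ such that~\eqref{eq:proj} has a unique solution for every $x$, while the corner mirror diverges from points arbitrarily close to the vertex.
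\end{proposition}

\begin{proof}
Let $R$ be the circulant matrix with first column $(1,-\lambda,c)^\top$, where $c=(\lambda^3-1)/(2\lambda)>0$. Then $Q^+=\lambda\mathsf C$. The principal minors of order two equal $1+\lambda c$. The determinant is a positive multiple of
\[
1-\lambda+c=\frac{(\lambda-1)(\lambda^2-\lambda+1)}{2\lambda}>0 .
\]
All principal minors are positive, so the complementarity problem is uniquely solvable~\cite{CPSt}. The projection of $x=(-\lambda,\lambda^2,1)$ is $\pi=x+\lambda Re_1=(0,0,(1+\lambda^3)/2)$. Hence $2\pi-x=\lambda\mathsf Cx$, and the orbit is $\lambda^l\mathsf C^lx$. The same holds for positive multiples of $x$.
\end{proof}

The value $\spr Q^+=1$ must also be excluded. For $R=I-\mathsf C$ every push preserves the sum of the coordinates, so $-\one$ has no projection.

\subsection{The fully discrete scheme}

Let $\{x_i\}\subset\bO$ be a finite grid. We assume that for $x\in\bO$ the interpolant $I_h[V](x)$ is a fixed convex combination of values at nodes within distance $Ch$ of $x$, and that
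\[
\|I_h[\phi]-\phi\|_{L^\infty(\bO)}\le Ch^2\|\phi\|_{C^2}.
\]
This holds for $\mathbb P_1$ interpolation on a polytope and for the fitted interpolant used in~\cite{CCDS,XY}. Put $\dt=T/N_T$ and $t_n=n\dt$. Let $\xi^1,\dots,\xi^P$ be the $P=2^m$ elements of $\{-1,1\}^m$.

Fix $(t_n,x_i)$ and $(a,b)$. Apply the corner mirror to each trial point
\[
X^p=x_i+\dt\,\mu(t_n,x_i,a)+\sqrt{\dt}\,\sigma(t_n,x_i,a)\xi^p,
\]
and call its end point $\widetilde X^p\in\bO$. Along this branch put $E_0=1$ and
\[
K_l=2\sum_jy_{l,j}k_j(t_n,\pi_l,b_j),\qquad
G_l=2\sum_jy_{l,j}g_j(t_n,\pi_l,b_j),\qquad
E_{l+1}=e^{-K_l}E_l .
\]
The attenuation, boundary source, and local time of the branch are
\[
E^p=E_{l_*},\qquad G^p=\sum_{l<l_*}E_le^{-K_l/2}G_l,\qquad L^p=2\sum_{l<l_*}\sum_jy_{l,j}.
\]
For one reflection in one face, these are the Robin weights of~\cite{XY}. Define
\begin{equation}\label{eq:operator}
\cS_{n,i}^{a,b}[V]=\frac1{1+r(t_n,x_i,a)\dt}\,\frac1P\sum_{p=1}^P\Bigl(E^pI_h[V](\widetilde X^p)+G^p\Bigr)+\dt\,f(t_n,x_i,a).
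\end{equation}
The scheme uses this explicit formula at all nodes, including those on the boundary:
\begin{equation}\label{eq:scheme}
U_i^n=\inf_{(a,b)\in A\times B}\cS_{n,i}^{a,b}[U^{n+1}],\qquad U_i^{N_T}=\Psi(x_i).
\end{equation}
We write $\cP_{n,i}^{a,b}$ for the linear part of $\cS_{n,i}^{a,b}$, obtained by setting $f=g_j=0$, and put
\[
L=L_{n,i}^{a,b}=\frac1P\sum_pL^p,\qquad \varepsilon=\dt+\frac{h^2}{\dt}.
\]
From now on $\varepsilon$ is sufficiently small. By Theorem~\ref{thm:mirror}, $L^p\le C\sqrt{\dt}$, and all points used in~\eqref{eq:operator} lie within $C_0\sqrt{\dt}$ of $x_i$ for a fixed $C_0$.

\section{Properties of the fully discrete scheme}\label{sec:properties}

\subsection{Monotonicity}

\begin{proposition}[Monotonicity and positivity]
The update~\eqref{eq:scheme} preserves order. If $f$, $g_j$, and $\Psi$ are nonnegative, then so is $U$.
\end{proposition}

\begin{proof}
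The weights in~\eqref{eq:operator} are nonnegative and do not depend on $V$.
\end{proof}

\subsection{Consistency}

\begin{proposition}[Consistency relative to local time]\label{prop:cons}
For $\phi\in C_b^4([0,T]\times\R^N)$,
\begin{equation}\label{eq:cons}
\phi(t_n,x_i)-\cS_{n,i}^{a,b}[\phi(t_{n+1},\cdot)]
=\dt\,\cH^a[\phi](t_n,x_i)+\sum_{p,l,j}c_{l,j}^p\,\cL_j^b[\phi](t_n,\pi_l^p)+\cE[\phi].
\end{equation}
The weights $c_{l,j}^p\ge0$ do not depend on $\phi$, vanish unless $\pi_l^p\in F_j$, and have a sum between $L/2$ and $L$. The remainder is linear in $\phi$, and
\begin{equation}\label{eq:remainder}
|\cE[\phi]|\le C\|\phi\|_{C^4}\bigl(\dt^2+\dt\,L+h^2\bigr)\le C\|\phi\|_{C^4}\,\varepsilon\,(\dt+L).
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: One reflection.}
Write $\varphi=\phi(t_{n+1},\cdot)$ and
\[
\Phi(s)=e^{sK_l/2}\,\varphi\Bigl(\pi_l+s\sum_jy_{l,j}\gamma_j(\pi_l,b_j)\Bigr).
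\]
Then $\Phi(1)-\Phi(-1)=2\Phi'(0)+O(|y_l|^3)$, where $\Phi'(0)=\sum_jy_{l,j}(\gamma_j\cdot D\varphi+k_j\varphi)(\pi_l)$. Replacing $\varphi$ by $\phi(t_n,\cdot)$ in $\Phi'(0)$ costs $O(\dt|y_l|)$. Since $|y_l|^2\le C\dt$, the successive points $x_l,x_{l+1}$ of the mirror satisfy
\[
\varphi(x_l)-e^{-K_l}\varphi(x_{l+1})
=e^{-K_l/2}\Bigl(G_l+2\sum_jy_{l,j}\cL_j^b[\phi](t_n,\pi_l)\Bigr)+O(\dt|y_l|).
\]

\medskip\noindent\textbf{Step 2: One branch.}
Multiply by $E_l$ and sum over $l$. The left-hand sides telescope, so
\[
\varphi(X^p)=E^p\varphi(\widetilde X^p)+G^p+\sum_{l,j}2E_le^{-K_l/2}y_{l,j}\,\cL_j^b[\phi](t_n,\pi_l)+O(\dt\,L^p).
\]

\medskip\noindent\textbf{Step 3: Averaging.}
The function $\delta\mapsto P^{-1}\sum_p\phi(t_n+\delta^2,x_i+\delta^2\mu+\delta\sigma\xi^p)$ is even and $C^4$. Taylor's formula gives
\[
\frac1P\sum_p\varphi(X^p)=\Bigl(\phi+\dt\bigl(\partial_t\phi+\mu\cdot D\phi+\tfrac12\Tr(\sigma\sigma^\top D^2\phi)\bigr)\Bigr)(t_n,x_i)+O(\dt^2).
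\]
Divide by $1+r\dt$ and add the interpolation error $O(h^2)$. This proves~\eqref{eq:cons}--\eqref{eq:remainder} with
\[
c_{l,j}^p=\frac{2E_le^{-K_l/2}y_{l,j}}{P(1+r\dt)} .
\]
The factor $E_le^{-K_l/2}/(1+r\dt)$ lies in $[1/2,1]$ for small $\dt$. The terms containing $f$ and $g_j$ agree exactly on the two sides of~\eqref{eq:cons}, so $\cE$ is linear.
\end{proof}

\subsection{Stability}

The boundary error in~\eqref{eq:remainder} is proportional to $L$, and the following barrier gains a multiple of $L$ at every step. It is the analytic counterpart of the local-time estimates in~\cite{BGT,LST}. A similar barrier is used for stability in~\cite{XY}.

\begin{proposition}[Barrier and stability]\label{prop:barrier}
There is a smooth bounded $\psi\ge0$ such that, for small $\varepsilon$ and all $n,i,a,b$,
\begin{equation}\label{eq:barrier}
\psi(t_n,x_i)-\cP_{n,i}^{a,b}[\psi(t_{n+1},\cdot)]\ge\tfrac14(\dt+L).
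\end{equation}
Moreover, $\max_{n,i}|U_i^n|\le C$.
\end{proposition}

\begin{proof}
Take $\psi=\chi+C_1(T-t)$, with $\chi$ from Lemma~\ref{lem:chi}. For $f=g_j=0$ and large $C_1$ we have $\cH^a[\psi]\ge1$ on $\bO$ and $\cL_j^b[\psi]\ge1$ on $F_j$. Proposition~\ref{prop:cons} bounds the left-hand side of~\eqref{eq:barrier} below by $(\frac12-C\varepsilon)(\dt+L)$.

We also have $|\cS_{n,i}^{a,b}[0]|\le C(\dt+L)$ and $\cP_{n,i}^{a,b}[1]\le1$. Backward induction gives $|U_i^n|\le\|\Psi\|_\infty+4C\psi(t_n,x_i)$.
\end{proof}

\section{Convergence and the first-order error bound}\label{sec:convergence}

Let $\overline u(t,x)$ and $\underline u(t,x)$ be the upper and lower limits of $U_i^n$ as $\varepsilon\to0$ and $(t_n,x_i)\to(t,x)$. They are bounded by Proposition~\ref{prop:barrier}.

\begin{theorem}[Viscosity convergence]\label{thm:visc}
Under Assumptions~\ref{A1}--\ref{A4}, $\overline u$ is a subsolution and $\underline u$ is a supersolution of~\eqref{eq:HJB}. If comparison holds, then~\eqref{eq:HJB} has a unique continuous viscosity solution $u$, and $\max_{n,i}|U_i^n-u(t_n,x_i)|\to0$ as $\varepsilon\to0$.
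\end{theorem}

\begin{proof}
We follow~\cite{BS}. Let $\overline u-\phi$ have a local maximum zero at $(t,x)$. We may assume that it is strict and that $\phi\in C_b^4$. Along a sequence of grids there are nodes $(t_n,x_i)\to(t,x)$ and constants $c\to0$ such that $U\le\phi+c$ in a fixed neighbourhood of $(t,x)$, with equality at $(t_n,x_i)$.

Suppose that all the numbers~\eqref{eq:visc} are positive. Then $n<N_T$ eventually. Since $B$ is a product, there are $(a,b)$ and $\eta>0$ such that $\cH^a[\phi+c]\ge\eta$ and $\cL_j^b[\phi+c]\ge\eta$ near $(t,x)$, for all $j\in J(x)$ and all small $c$. Only these faces can be reached from $x_i$. Monotonicity and Proposition~\ref{prop:cons} give
\[
0\ge(\phi+c)(t_n,x_i)-\cS_{n,i}^{a,b}[\phi(t_{n+1},\cdot)+c]\ge(\eta/2-C\varepsilon)(\dt+L)>0,
\]
a contradiction.

At a strict minimum of $\underline u-\phi$, suppose that all the numbers~\eqref{eq:visc} are negative. Then the residuals are at most $-\eta$ nearby, for every control. The middle expression above is at most $-\eta\dt/4$ for every $(a,b)$, whereas monotonicity makes its supremum nonnegative. This is again a contradiction.

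Comparison gives $\overline u=\underline u$. Equality of the two limits on a compact set implies continuity and uniform convergence.
\end{proof}

\begin{theorem}[First order for classical solutions]\label{thm:rate}
Let Assumptions~\ref{A1}--\ref{A4} hold. Suppose that $\gamma_j,k_j,g_j$ are bounded in $C^{1,1}$ as functions of $x$, uniformly in $(t,b_j)$. If $u\in C_b^4([0,T]\times\R^N)$ satisfies~\eqref{eq:HJB} pointwise, then, for small $\dt+h^2/\dt$,
\begin{equation}\label{eq:rate}
\max_{n,i}|U_i^n-u(t_n,x_i)|\le C\Bigl(\dt+\frac{h^2}{\dt}\Bigr).
\end{equation}
In particular, the error is $O(h)$ when $\dt\asymp h$.
\end{theorem}

\begin{proof}
Fix $(n,i)$ and put $e^{a,b}=u(t_n,x_i)-\cS_{n,i}^{a,b}[u(t_{n+1},\cdot)]$. By continuity, the interior equation holds on $\bO$.

\medskip\noindent\textbf{Step 1: Every control.}
All the residuals of $u$ in~\eqref{eq:cons} are nonpositive. Here we use that each $\pi_l^p$ lies on the actual faces. Therefore
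\begin{equation}\label{eq:upper}
e^{a,b}\le C\varepsilon(\dt+L_{n,i}^{a,b})\qquad\text{for all }(a,b).
\end{equation}

\medskip\noindent\textbf{Step 2: One nearly optimal control.}
We adapt the selection in the proof of~\cite[Theorem~5.2]{XY}. Choose $a^*$ with $\cH^{a^*}[u](t_n,x_i)=0$. For each face $F_j$ within distance $C_0\sqrt{\dt}$ of $x_i$, take a point $z_j$ in its relative interior with $|z_j-x_i|\le2C_0\sqrt{\dt}$. Choose $b_j^*$ so that $\varphi_j=\cL_j^{b^*}[u](t_n,\cdot)$ vanishes at $z_j$. The other components of $b^*$ are arbitrary.

The restriction of $\varphi_j$ to $F_j$ has an interior maximum at $z_j$, so $D\varphi_j(z_j)$ is parallel to $n_j(z_j)$. For $\pi\in F_j$, Taylor's formula for $d_j$ gives $|n_j(z_j)\cdot(\pi-z_j)|\le C|\pi-z_j|^2$. The $C^{1,1}$ bound then gives $|\varphi_j(\pi)|\le C|\pi-z_j|^2$. Every boundary residual in~\eqref{eq:cons} is therefore $O(\dt)$, and
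\begin{equation}\label{eq:lower}
e^{a^*,b^*}\ge-C\varepsilon(\dt+L_{n,i}^{a^*,b^*}).
\end{equation}

\medskip\noindent\textbf{Step 3: Discrete comparison.}
Put $u^\pm=u\pm4C\varepsilon\psi$. By~\eqref{eq:barrier}, \eqref{eq:upper}, and~\eqref{eq:lower},
\[
u^-(t_n,x_i)\le\inf_{a,b}\cS_{n,i}^{a,b}[u^-(t_{n+1},\cdot)],\qquad
u^+(t_n,x_i)\ge\cS_{n,i}^{a^*,b^*}[u^+(t_{n+1},\cdot)].
\]
Since $u^-\le\Psi\le u^+$ at time $T$, backward induction gives $u^-\le U\le u^+$.
\end{proof}

The order in $\dt$ cannot be improved for this scheme. For $f=t$ and $\sigma=\mu=r=k_j=g_j=\Psi=0$, the error at time zero is $T\dt/2$.

\begin{remark}[The scheme of Xu and Yue]
For $N_F=1$, the scheme of~\cite{XY} agrees with~\eqref{eq:scheme} at interior nodes. At boundary nodes it uses a same-level closure with an offset comparable to $h$. Under the hypotheses of Theorem~\ref{thm:rate}, that scheme also satisfies~\eqref{eq:rate}. Indeed, by~\cite[Proposition~4.2(II)]{XY}, the closure has defect $O(h^2)$ on $u$, while the term $\pm4C\varepsilon\psi$ contributes a signed margin of at least $cC\varepsilon h$. As $\varepsilon\ge2h$, the functions $u^\pm$ are also barriers for the closure when $C$ is large. The comparison in Step~6 of~\cite[Proposition~4.3]{XY} then applies. This accounts for the first order observed there in the smooth tests with $\dt\asymp h$.
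\end{remark}

We next allow a condition $u=u_D$ on a union $\Gamma_D$ of faces that is disjoint from the remaining faces. The hypotheses on the boundary operators then concern the remaining faces only. At nodes on $\Gamma_D$ put $U_i^n=u_D(t_n,x_i)$.

If, for another node and a control $a$, one of the segments $[x_i,X^p]$ meets $\Gamma_D$, we use weights of Shortley--Weller type~\cite{SW}; see~\cite{XRY} for related stopping rules. Let $Y^p=x_i+\theta^p(X^p-x_i)$ be the first point of the segment on $\Gamma_D$, with $\theta^p=1$ if there is none. Let $p'$ denote the branch with $\xi^{p'}=-\xi^p$. Replace~\eqref{eq:operator} by
\begin{equation}\label{eq:stop}
\frac2P\sum_p\frac{\theta^{p'}}{\theta^p+\theta^{p'}}\,V^p,\qquad
V^p=\begin{cases}u_D(t_{n+1},Y^p),&Y^p\in\Gamma_D,\\ I_h[V](Y^p),&Y^p\notin\Gamma_D.\end{cases}
\end{equation}
For small $\dt$ no Robin face can be reached from such a node.

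\begin{corollary}[Mixed conditions]
If $u\in C_b^4$ solves this mixed problem pointwise and the Robin data are as in Theorem~\ref{thm:rate}, then the modified scheme satisfies~\eqref{eq:rate}.
\end{corollary}

\begin{proof}
The weights in~\eqref{eq:stop} sum to one, and the weighted mean of $Y^p-x_i$ is $O(\dt)$. Thus the defect of $u$ is $O(\dt+h^2)$. Since $\psi\ge0$, the linear part $\cP$ of~\eqref{eq:stop} satisfies $\psi-\cP\psi\ge-C(\dt+h^2)$.

In a pair that contains a stopped branch, the stopped branches carry at least half of the weight. Hence $1-\cP[1]\ge1/P$. Step~3 above now applies to $u\pm\varepsilon(4C\psi+C')$ with $C'$ large.
\end{proof}

This covers the perforated rectangle of Experiment~4 in~\cite{XY}, provided that the branches are stopped by the rule~\eqref{eq:stop}.

\section{Singular solutions on convex polygons}\label{sec:polygon}

Smooth data do not in general produce a $C^4$ solution at a corner. We now remove the hypothesis on the solution for linear problems in the plane.

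In this section $\cO$ is a convex polygon whose sides are the faces, and $I_h$ is $\mathbb P_1$ interpolation on a conforming triangulation with diameters at most $h$. There are no controls. The coefficients and data are $C^\infty$ and independent of $t$, and $\sigma\sigma^\top>0$ and $r>0$ on $\bO$. Assumptions~\ref{A1}--\ref{A4} remain in force. The stationary problem and its discretization are
\begin{equation}\label{eq:stat}
\cH[u]=0\ \text{ in }\cO,\qquad \cL_j[u]=0\ \text{ on the open side }F_j;\qquad\qquad U_i=\cS_i[U].
\end{equation}
The step $\dt$ in $\cS_i$ may depend on the node. The matrix $\cP$ is nonnegative and its row sums are below one, so $U$ is unique and $(I-\cP)^{-1}\ge0$.

\subsection{Corner exponents and regularity}

At a vertex $z$ choose affine coordinates with $z=0$ and $\sigma\sigma^\top(z)=I$. In polar coordinates $(\rho,\theta)$ the domain is locally the sector $0<\theta<\omega$, where $\omega=\omega_z\in(0,\pi)$. In complex notation, the inward directions $-\gamma_1(z)$ on $\theta=0$ and $-\gamma_2(z)$ on $\theta=\omega$ are positive multiples of
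\[
e^{\mathrm i(\pi/2+\theta_1)}\quad\text{and}\quad e^{\mathrm i(\omega-\pi/2-\theta_2)},\qquad|\theta_1|,|\theta_2|<\pi/2 .
\]
Put
\[
\alpha=\alpha_z=\frac{\theta_1+\theta_2}{\omega},\qquad \lambda=\lambda_z=\alpha+\frac\pi\omega>0 .
\]
The number $\alpha$ is the parameter of Varadhan and Williams~\cite{VW}. Up to diagonal similarity, the off-diagonal entries of $Q$ are $\cos(\omega-\theta_j)/\cos\theta_j$. The identity
\[
\cos\theta_1\cos\theta_2-\cos(\omega-\theta_1)\cos(\omega-\theta_2)=\sin\omega\,\sin(\omega-\theta_1-\theta_2)
\]
shows that they are both positive with product at least one exactly when $\alpha\ge1$. Thus Assumption~\ref{A4} means $\alpha<1$, the condition of~\cite{Williams}.

Let $v$ be harmonic in the sector, with $\gamma_j(z)\cdot Dv=0$ on its sides. Then $e^{\mathrm i\theta_1}x^{1-\alpha}(v_{x_1}-\mathrm iv_{x_2})$ is holomorphic and real on both sides. By Schwarz reflection it is a real Laurent series in $x^{\pi/\omega}$. The \emph{model solutions} are therefore the constants, of exponent $0$, and the functions
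\[
\rho^\nu\cos(\nu\theta-\theta_1),\qquad \nu\in\alpha+\tfrac\pi\omega\mathbb Z,\quad\nu\ne0,
\]
of exponent $\nu$. If $\alpha=0$ there is also $\log\rho+\theta\tan\theta_1$, of exponent $0$.

Write $v=O_*(\rho^\beta)$ if $|D^kv|\le C_k\rho^{\beta-k}$ near the vertex for every $k\ge0$. On a side, only tangential derivatives are meant. We use Kondrat'ev's expansion theorem~\cite{Kondratev}, \cite[Chapter~6]{KMR} in the following form, which follows from its weighted Sobolev version by embedding on dyadic annuli.
\begin{quote}
(K) Suppose that $v=O_*(\rho^{\beta_0})$, that $\Delta v=O_*(\rho^{\beta_1-2})$, and that $\gamma_j(z)\cdot Dv=O_*(\rho^{\beta_1-1})$ on the two sides, where $\beta_1>\beta_0$. Then, for every $\beta<\beta_1$, the function $v$ is a linear combination of model solutions with exponents in $[\beta_0,\beta_1)$, plus $O_*(\rho^\beta)$.
\end{quote}

By a \emph{solution} of~\eqref{eq:stat} we mean a function $u\in C(\bO)$ that is smooth and satisfies the equations away from the vertices, and for which $u(x)-u(z)=o(|x-z|^{\alpha_z})$ whenever $\alpha_z>0$. The last condition excludes a point source at the vertex.

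\begin{lemma}[Corner expansion]\label{lem:expansion}
A solution exists. Near each vertex, every solution has the form $u=p+v$, where $p$ is a polynomial of degree at most two and $v=O_*(\rho^\beta)$ for all $\beta<\min\{3,\lambda\}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The leading terms.}
Let $u$ be bounded and satisfy the equations away from the vertices. Scaled Schauder estimates give $u=O_*(1)$. Freezing the coefficients at $z$, we find $\Delta u=O_*(\rho^{-1})$ and $\gamma_j(z)\cdot Du=O_*(1)$. By~(K),
\begin{equation}\label{eq:leading}
u=c_0+c_1\rho^\alpha\cos(\alpha\theta-\theta_1)+O_*(\rho^\beta),\qquad\beta<\min\{1,\lambda\},
\end{equation}
where $c_1=0$ unless $\alpha>0$. Boundedness excludes the logarithm. Hence $u$ is a solution exactly when $c_1=0$ at every vertex.

\medskip\noindent\textbf{Step 2: Existence.}
Round the corners within distance $\eta$ to obtain a smooth convex domain $\cO_\eta\subset\cO$. The positive vector $(I-Q^+)^{-1}\one$ is mapped by $R$ to a positive vector. Some convex combination of $\gamma_1(z)$ and $\gamma_2(z)$ is therefore oblique to both sides, and hence to the rounded arc. On the arc impose the same combination of $\cL_1$ and $\cL_2$. Join it smoothly to $\cL_j$ by convex combinations along a piece of side $j$ of length $\eta$.

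This regular oblique problem has a smooth solution $u_\eta$~\cite[Section~6.7]{GT}. The barriers $\pm C(\chi+C')$ bound $u_\eta$ uniformly. By local Schauder estimates, a subsequence converges smoothly away from the vertices to a bounded function $u$ that satisfies the equations.

Suppose that $c_1>0$ in~\eqref{eq:leading}. Choose a quadratic polynomial $\phi$ with $\phi(z)=c_0$, $D\phi(z)=-MD\chi(z)$, and $D^2\phi=M'I$. For large $M$ and then large $M'$, the residuals $\cL_1[\phi]$, $\cL_2[\phi]$, and $\cH[\phi]$ are at most $-1$ near $z$. Since $0<\alpha<1$ and $\cos(\alpha\theta-\theta_1)>0$ on $[0,\omega]$, we have $u>\phi$ on a sufficiently small arc $\rho=\rho_1$.

Let $m_\eta$ be the minimum of $u_\eta-\phi$ over $\overline{\cO_\eta}\cap\{\rho\le\rho_1\}$. Then $\limsup m_\eta\le0$, so for small $\eta$ the minimum is not attained on $\rho=\rho_1$. At a minimum point, either $\cH[\phi+m_\eta]$ or a convex combination of the $\cL_j[\phi+m_\eta]$ is nonnegative. As $r,k_j\ge0$, this is impossible for small $\eta$. The case $c_1<0$ is symmetric. Thus $u$ is a solution.

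\medskip\noindent\textbf{Step 3: The polynomial terms.}
Let $n\in\{1,2\}$ and $n<\lambda$. Suppose that $u=p+O_*(\rho^\beta)$ for all $\beta<n$, with $\deg p<n$. The smooth functions $\cH[p]$ and $\cL_j[p]|_{F_j}$ are then $O(\rho^{n-2})$ and $O(\rho^{n-1})$, respectively.

On homogeneous polynomials of degree $n$ consider the map
\[
p_n\longmapsto\bigl(\Delta p_n,\ \gamma_1(z)\cdot Dp_n|_{F_1},\ \gamma_2(z)\cdot Dp_n|_{F_2}\bigr).
\]
It acts between spaces of dimension $n+1$. It is injective because $\alpha<n<\lambda$, so that $n$ is not an exponent. We can therefore choose $p_n$ with $\cH[p+p_n]=O_*(\rho^{n-1})$ and $\cL_j[p+p_n]=O_*(\rho^n)$ on $F_j$.

For every $\beta<n$, the function $v=u-p-p_n$ now satisfies $v=O_*(\rho^\beta)$, $\Delta v=O_*(\rho^{\beta-1})$, and $\gamma_j(z)\cdot Dv=O_*(\rho^\beta)$. By~(K), $v=O_*(\rho^\beta)$ for all $\beta<\min\{n+1,\lambda\}$. Apply this with $n=1$ and then $n=2$, as long as $n<\lambda$.
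\end{proof}

\subsection{The order of convergence}

\begin{theorem}[Error bound for arbitrary smooth data]\label{thm:polygon}
In the setting of this section the solution $u$ is unique. Put $\omega_*=\max_z\omega_z<\pi$. The following statements hold for small $h$.
\begin{enumerate}[label=\upshape(\roman*)]
\item Let $\dt=h$. If $0<s\le1$ and $s<\pi/(2\omega_*)$, then
\[
|U_i-u(x_i)|\le Ch^s\sum_z\bigl(|x_i-z|+\sqrt h\bigr)^{\min\{\alpha_z,0\}} .
\]
\item Let the step at $x_i$ be $\dt=h(\min_z|x_i-z|+\Lambda h)$, where $\Lambda$ is a sufficiently large constant. Then
\[
|U_i-u(x_i)|\le Ch\sum_z\bigl(|x_i-z|+h\bigr)^{\min\{\alpha_z,0\}} .
\]
\item Let $\sigma=I$, $\mu=0$, $r=1$, $\gamma_j=n_j$, and $k_j=g_j=0$, so that every $\alpha_z$ is zero. If $\omega_*>\pi/2$, there is a smooth $f$ for which the scheme with $\dt=h$ satisfies
\[
\max_i|U_i-u(x_i)|\ge c\,h^{\pi/(2\omega_*)} .
\]
\end{enumerate}
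\end{theorem}

The singularity has exponent $\lambda$, and the barrier below has exponent close to $\alpha$. The reflection angles cancel in the difference $\lambda-\alpha=\pi/\omega$.

\begin{proof}
We prove (i) and (ii) together, for any solution $u$. Uniqueness follows from either estimate.

\medskip\noindent\textbf{Step 1: Scaled consistency.}
Write $\delta=\sqrt{\dt}$. Let $\Lambda\ge1$, and put $\tau=\Lambda\sqrt h$ in case~(i) and $\tau=\Lambda h$ in case~(ii). At a node near a vertex define
\[
\bar\rho=\rho+\tau,\qquad \eta=\frac{\delta^2}{\bar\rho^2}+\frac{h^2}{\delta^2}.
\]
Then $\eta\le Ch/\bar\rho^2$ in case~(i) and $\eta\le Ch/\bar\rho$ in case~(ii). In both cases $\eta\le C/\Lambda$.

Suppose that $|D^k\phi|\le C\bar\rho^{\,\nu-k}$ for $k\le4$ on the ball of radius $C_0\delta$ about the node. In the proof of Proposition~\ref{prop:cons}, the averaging, reflection, and interpolation errors involve at most four, three, and two derivatives, respectively. Hence
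\begin{equation}\label{eq:scaled}
|\cE[\phi]|\le C\bigl(\delta^4\bar\rho^{\,\nu-4}+\delta^2L\bar\rho^{\,\nu-3}+h^2\bar\rho^{\,\nu-2}\bigr)
\le C\eta\,\bar\rho^{\,\nu-2}(\delta^2+\bar\rho L).
\end{equation}

Since $\alpha<1$ and $\lambda-\alpha=\pi/\omega>1$, we can choose $\beta>0$, and a nonzero $\kappa>\alpha$ arbitrarily close to $\alpha$, such that
\begin{equation}\label{eq:choice}
\begin{aligned}
&\beta<\min\{3,\lambda\},\quad \beta-\kappa\ge2s&&\text{in case (i)},\\
&\beta<\min\{2,\lambda\},\quad \beta-\kappa\ge1&&\text{in case (ii)}.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 2: A corner barrier.}
We perturb the harmonic function of~\cite{VW}. Define
\[
W=-\frac{\rho^\kappa}{\kappa}\cos\Theta,\qquad
\Theta=\kappa'\Bigl(\theta-\frac\omega2\Bigr)+\frac{\theta_2-\theta_1}2 .
\]
For $\kappa'$ close to $\alpha$ we have $\cos\Theta>0$ on $[0,\omega]$. If $\kappa'=\kappa$, then $\gamma_1(z)\cdot DW$ is a positive multiple of
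\[
\rho^{\kappa-1}\sin\bigl((1-\kappa)\theta+(\kappa-\alpha)\omega/2\bigr).
\]
For $0\le\theta\le\omega/2$, the argument of the sine runs from $(\kappa-\alpha)\omega/2$ to $(1-\alpha)\omega/2$. Both numbers lie in $(0,\pi)$, so the expression is positive. By symmetry, $\gamma_2(z)\cdot DW>0$ for $\omega/2\le\theta\le\omega$. These inequalities persist when $\kappa'$ is slightly smaller than $\kappa$. For either sign of $\kappa$ we then also have
\[
-\Delta W=\frac{\kappa^2-\kappa'^2}{\kappa}\,\rho^{\kappa-2}\cos\Theta\ge c\rho^{\kappa-2}.
\]

Put $w_z(x)=W(x+\tau e^{\mathrm i\omega/2})$. The translation maps each side into the adjacent half of the sector, and $|x+\tau e^{\mathrm i\omega/2}|\asymp\bar\rho$. Thus $-\Delta w_z\ge c\bar\rho^{\,\kappa-2}$, and $\gamma_j(z)\cdot Dw_z\ge c\bar\rho^{\,\kappa-1}$ on side $j$, including the vertex. Lower-order terms and the variation of the coefficients are smaller by a factor $O(\bar\rho)$.

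Apply~\eqref{eq:cons} with $f=g_j=0$, and~\eqref{eq:scaled} with $\nu=\kappa$. For large $\Lambda$ the remainder is absorbed. In a fixed neighbourhood of $z$ we obtain
\begin{equation}\label{eq:cornerbarrier}
w_z-\cP w_z\ge c\,\bar\rho^{\,\kappa-2}(\delta^2+\bar\rho L).
\end{equation}
As $r>0$, the proof of Proposition~\ref{prop:barrier} also gives $\psi-\cP\psi\ge\frac14(\delta^2+L)$ at all nodes, for $\psi=\chi+C'$ with $C'$ large, after enlarging $\Lambda$ if necessary. From now on $\Lambda$ is fixed and constants may depend on it.

Let $\zeta_z$ be cutoffs that equal one near the vertices and are supported in these neighbourhoods. Put $w=\sum_z\zeta_zw_z+M\psi$. Where the cutoffs vary, the functions $\zeta_zw_z$ are bounded in $C^4$. For large $M$, therefore, $w$ satisfies~\eqref{eq:cornerbarrier} near each vertex and $w-\cP w\ge\delta^2+L$ elsewhere.

\medskip\noindent\textbf{Step 3: The defect of the solution.}
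Away from fixed neighbourhoods of the vertices, $u$ extends smoothly and Proposition~\ref{prop:cons} gives $|u-\cS u|\le Ch(\delta^2+L)$. Near a vertex we claim that
\begin{equation}\label{eq:defect}
|u-\cS u|\le C\eta\,\bar\rho^{\,\beta-2}(\delta^2+\bar\rho L).
\end{equation}
Write $u=p+v$ as in Lemma~\ref{lem:expansion}. The remainder $|\cE[p]|\le C(\delta^4+\delta^2L+h^2)$ obeys this bound. Indeed, $\beta<3$ and $h^2=\delta^4$ in case~(i), while $\beta<2$ in case~(ii).

If $\rho\ge\tau$, then $\delta\le C\Lambda^{-1/2}\rho$ with $C$ independent of $\Lambda$. We may assume that $\Lambda$ was chosen so large that the ball of radius $C_0\delta$ lies in a ball of radius $c\rho$ meeting at most one side. Extend $v$ across that side with the same bounds on four derivatives. The residuals of $u$ in~\eqref{eq:cons} vanish, and~\eqref{eq:scaled} with $\nu=\beta$ bounds $\cE[v]$.

If $\rho\le\tau$, then $\delta\asymp\bar\rho\asymp\tau$ and $\eta\asymp1$, so it suffices to bound the defect by $C\tau^\beta$. We have $|v-\cP v|\le C\tau^\beta$. The residuals $\cH[p]$ and $\cL_j[p]$ are bounded. By the equations for $u$, they are also $O(\rho^{\beta-2})$ and $O(\rho^{\beta-1})$. Within distance $C\tau$ of the vertex they are thus $O(\tau^{\beta-2})$ and $O(\tau^{\beta-1})$. Formula~\eqref{eq:cons} and $L\le C\tau$ give $|p-\cS p|\le C\tau^\beta$. This proves~\eqref{eq:defect}.

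\medskip\noindent\textbf{Step 4: The upper bounds.}
Put $s=1$ in case~(ii). By~\eqref{eq:choice} and the bounds on $\eta$, we have $\eta\,\bar\rho^{\,\beta-\kappa}\le Ch^s$ in both cases. Steps~2 and~3 therefore give
\[
|(I-\cP)(U-u)|=|u-\cS u|\le Ch^s(I-\cP)w
\]
at every node. Since $(I-\cP)^{-1}\ge0$, it follows that $|U-u|\le Ch^sw$. Finally, $|w_z|\le C\bar\rho^{\,\kappa}\le C\bar\rho^{\,\min\{\alpha,0\}}$.

\medskip\noindent\textbf{Step 5: The lower bound.}
In case~(iii), take a vertex with angle $\omega_*$, so that $\lambda=\pi/\omega_*\in(1,2)$. Let $\mathrm I_\lambda$ be the modified Bessel function and let $\zeta$ be a radial cutoff with small support, equal to one near the vertex. Put
\[
u=\zeta(\rho)\,\mathrm I_\lambda(\sqrt2\rho)\cos(\lambda\theta),\qquad f=u-\tfrac12\Delta u .
\]
The Neumann conditions hold, and $f$ is smooth because it vanishes near the vertex. Moreover $u=c\operatorname{Re}x^\lambda+O(\rho^{\lambda+2})$ with $c>0$.

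For $y$ on an interior ray of the sector and large $|y|$, the mean over the four sign choices is
\[
\frac14\sum(y\pm1\pm\mathrm i)^\lambda=y^\lambda-\tfrac16\lambda(\lambda-1)(\lambda-2)(\lambda-3)\,y^{\lambda-4}+O(|y|^{\lambda-8}).
\]
If the sides are rotated relative to the branches, the second term is multiplied by a constant of modulus one. Fix $y$ so that these four points are inside the sector and the real part of their mean differs from $\operatorname{Re}y^\lambda$. At a node within distance $h=\delta^2$ of $\delta y$, no branch exits. The discount and interpolation errors there are $o(\delta^\lambda)$, so $|u-\cS u|\ge c\delta^\lambda$. Since $|u-\cS u|\le2\max_i|U_i-u(x_i)|$, statement~(iii) follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The two natural extensions of mirror reflection to an oblique corner have different ranges of validity. In terms of $\spr Q^+$, the threshold for face-by-face reflection is $q_N$, which tends to $1/2$ as the dimension grows. The threshold for reflection about the Skorokhod projection is one in every dimension.

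With the second rule, the boundary error of one step is $O(\dt)$ per unit of local time. This gives the bound $O(\dt+h^2/\dt)$ for $C^4$ solutions of degenerate HJB equations with controlled $C^{1,1}$ Robin data. For stationary linear uniformly elliptic problems on convex polygons, the exponent in the weighted error bound is determined by the largest angle, and a local choice of the step restores first order.

Our treatment of singular solutions is confined to this linear planar case. For general viscosity solutions we have assumed comparison and proved no rate. Re-entrant corners and junctions between Robin and Dirichlet faces are not covered.

\begin{thebibliography}{99}
\small
\bibitem{BCR} R.~Baeza-Yates, J.~Culberson, and G.~Rawlins, Searching in the plane, \emph{Inform. and Comput.} 106 (1993), 234--252.
\bibitem{BS} G.~Barles and P.~E.~Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, \emph{Asymptotic Anal.} 4 (1991), 271--283.
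\bibitem{BGT} M.~Bossy, E.~Gobet, and D.~Talay, A symmetrized Euler scheme for an efficient approximation of reflected diffusions, \emph{J. Appl. Probab.} 41 (2004), 877--889.
\bibitem{CCDS} E.~Calzola, E.~Carlini, X.~Dupuis, and F.~J.~Silva, A semi-Lagrangian scheme for Hamilton--Jacobi--Bellman equations with oblique derivatives boundary conditions, \emph{Numer. Math.} 153 (2023), 49--84; arXiv:2109.10228.
\bibitem{CPS} C.~Costantini, B.~Pacchiarotti, and F.~Sartoretto, Numerical approximation for functionals of reflecting diffusion processes, \emph{SIAM J. Appl. Math.} 58 (1998), 73--102.
\bibitem{CPSt} R.~W.~Cottle, J.-S.~Pang, and R.~E.~Stone, \emph{The Linear Complementarity Problem}, Academic Press, 1992.
\bibitem{DI91} P.~Dupuis and H.~Ishii, On oblique derivative problems for fully nonlinear second-order elliptic PDE's on domains with corners, \emph{Hokkaido Math. J.} 20 (1991), 135--164.
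\bibitem{DI93} P.~Dupuis and H.~Ishii, SDEs with oblique reflection on nonsmooth domains, \emph{Ann. Probab.} 21 (1993), 554--580.
\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
\bibitem{Gobet} E.~Gobet, Euler schemes and half-space approximation for the simulation of diffusion in a domain, \emph{ESAIM Probab. Stat.} 5 (2001), 261--297.
\bibitem{GL} I.~Gy\H{o}ri and G.~Ladas, \emph{Oscillation Theory of Delay Differential Equations with Applications}, Clarendon Press, 1991.
\bibitem{HR} J.~M.~Harrison and M.~I.~Reiman, Reflected Brownian motion on an orthant, \emph{Ann. Probab.} 9 (1981), 302--308.
\bibitem{Kondratev} V.~A.~Kondrat'ev, Boundary value problems for elliptic equations in domains with conical or angular points, \emph{Trudy Moskov. Mat. Obshch.} 16 (1967), 209--292.
\bibitem{KMR} V.~A.~Kozlov, V.~G.~Maz'ya, and J.~Rossmann, \emph{Elliptic Boundary Value Problems in Domains with Point Singularities}, American Mathematical Society, 1997.
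\bibitem{KD} H.~J.~Kushner and P.~Dupuis, \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd ed., Springer, 2001.
\bibitem{LST} B.~Leimkuhler, A.~Sharma, and M.~V.~Tretyakov, Simplest random walk for approximating Robin boundary value problems and ergodic limits of reflected diffusions, \emph{Ann. Appl. Probab.} 33 (2023), 1904--1960.
\bibitem{LR} D.~Lipshutz and K.~Ramanan, A Monte Carlo method for estimating sensitivities of reflected diffusions in convex polyhedral domains, arXiv:1711.11506.
\bibitem{MS} T.~S.~Motzkin and I.~J.~Schoenberg, The relaxation method for linear inequalities, \emph{Canad. J. Math.} 6 (1954), 393--404.
\bibitem{Mozes} S.~Mozes, Reflection processes on graphs and Weyl groups, \emph{J. Combin. Theory Ser. A} 53 (1990), 128--142.
\bibitem{SW} G.~H.~Shortley and R.~Weller, The numerical solution of Laplace's equation, \emph{J. Appl. Phys.} 9 (1938), 334--348.
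\bibitem{VW} S.~R.~S.~Varadhan and R.~J.~Williams, Brownian motion in a wedge with oblique reflection, \emph{Comm. Pure Appl. Math.} 38 (1985), 405--443.
\bibitem{Williams} R.~J.~Williams, Reflected Brownian motion in a wedge: semimartingale property, \emph{Z. Wahrsch. Verw. Gebiete} 69 (1985), 161--176.
\bibitem{XRY} H.~Xu, J.~Ren, and X.~Yue, A non-compact positivity-preserving scheme for parabolic PDE via conditional expectation, arXiv:2601.10977 (2026).
\bibitem{XY} H.~Xu and X.~Yue, A positivity-preserving expectation scheme for Hamilton--Jacobi--Bellman equations with oblique Robin boundary conditions, arXiv:2608.11936 (2026).
\bibitem{XY2} H.~Xu and X.~Yue, Error bounds for boundary-stopped positive cubature schemes for Hamilton--Jacobi--Bellman equations, arXiv:2609.17186 (2026).
\end{thebibliography}

\end{document}
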